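# A SINGLE ORDER OF THE TERMS FOR QUERY MATCHING WITH INDEPENDENT ENTRIES, WITH LOWER BOUNDS FOR ADAPTIVE RANKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eriksson-Bique, Solbrig, Stefanelli, Warkentin, Abbey, and Ipsen rank documents against a query by sampling terms from one probability vector, shared by all documents. We determine how far this approach can be improved when the documents are identically distributed, their $n$ entries are independent with known distributions, and cost is the expected number of entries read. A common sample size, or an importance measure based on second moments, can waste a factor of order $n$. Sharing one order of the terms wastes only a constant factor, in the following sense. Suppose that any adaptive algorithm of cost $T$ returns $l$ documents and misses on average $\delta$ of the best $k$. Then algorithms that read all documents in one fixed order achieve $\delta+\frac32\sqrt k$ misses at cost $O(T)$, a sorted top-$k$ list with $(1+\eta)\delta$ misses at cost $O_\eta(T+ln)$, and, if $l=k$, failure probability at most $7\delta$ at cost $O(T)$. The constants are large but do not depend on the distributions or dimensions. We prove that the order exists, not that it can be computed fast.

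**Key words.** randomized algorithm, query matching, ordinal ranking, lower bound, adaptivity gap, coupling

**AMS subject classifications.** 68W20, 68Q17, 68P20, 62L10

## 1. Introduction.

In query matching, the $m$ rows of an $m\times n$ matrix $A$ are documents, the columns are terms, and the documents are ranked by the elements of $Ab$ for a query $b$. Randomized algorithms try to find the best documents while reading only a small part of $A$.

Eriksson-Bique et al. [4] use the Monte Carlo multiplication of Drineas, Kannan, and Mahoney [3] for this purpose. They sample $c$ terms of each document with probabilities

$$q_j\ \propto\ |b_j|\sqrt{\mathbf E[A_{ij}^2]},\qquad 1\le j\le n, \tag{1.1}$$

which minimize the variance on average over the distribution of the entries. They judge the outcome by three criteria. A *top-$k$ list* consists of the best $k$ documents in order, a *top-$k$ bucket* consists of the same documents in any order, and a *top-$k$-out-of-$l$ bucket* is a set of $l$ documents that contains them. Their evidence on these criteria is experimental.

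We ask how much better any algorithm can rank, if it knows the distributions and the entries are independent, as in [4, section 2]. The method of [4] makes three choices: every document gets the same number of samples, importance is measured by second moments, and one assignment of importance serves all documents. Each of the first two choices can cost a factor of order $n$ (section 4).

Our main results concern the third choice. Call an algorithm *ordered* if it reads, in every row, an initial segment of one permutation of the terms that is fixed in advance. A general algorithm may instead choose each entry in the light of everything it has seen. Suppose that such an algorithm reads $T$ entries on average, returns $l$ documents, and misses on average $\delta$ of the best $k$. Then there are ordered algorithms with the following guarantees.

| Ranking | Cost | Accuracy | Result |
|---|---|---|---|
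| Top-$k$-out-of-$l$ bucket | $O(T)$ | at most $\delta+\frac32\sqrt k$ expected misses | Theorem 3.2 |
| Top-$k$ list | $O_\eta(T+ln)$ | at most $(1+\eta)\delta$ expected misses | Theorem 3.3 |
| Top-$k$ bucket ($l=k$) | $O(T)$ | failure probability at most $7\delta$ | Theorem 3.4 |

These are lower bounds for every product distribution and every query: up to the stated losses, no algorithm beats the best ordered one by more than a constant factor. No moment or tail conditions are needed, and $\delta$ can be arbitrarily small.

The closest earlier work is that of Ghuge, Gupta, and Nagarajan [6], which builds on Jiang, Li, Liu, and Singla [7]. They show that a fixed order is within a constant factor of the adaptive optimum for classifying *one* weighted sum of independent bits *without error*. Their order is efficiently computable and accommodates unequal costs. Blanc, Lange, and Tan [1] allow errors for uniform bits, with a ratio that depends on $n$ and on the error. LeJeune, Baraniuk, and Heckel [9] give a lower bound for top-$k$-out-of-$l$ buckets on fixed binary data, but only for algorithms that sample coordinates uniformly. Theobald, Weikum, and Schenkel [12] prune candidates with the help of score distributions and assess the savings experimentally.

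The difficulty in ranking is that a fraction $k/m$ of the documents carries all the value, so even a small additive error probability per document is too much. We take geometric phases and a critical scale from [6, 7]. The new ingredient is an exchange of decisions between the real document and a coupled synthetic one, which adds no error at all. Further arguments are then needed because the score of the $k$th best document is unknown.

**Overview.** Section 2 treats a single document and section 3 the three rankings. Section 4 gives an explicit lower bound and examples, and section 5 lists open questions.

## 2. Single documents.

We show that any rule for accepting or rejecting one document can be put into a fixed order. We define rules in section 2.1, choose a scale in section 2.2, construct the exchange in section 2.3, and iterate it in section 2.4.

### 2.1. The rules.

A *document* is a random vector $x=(h,x_1,\dots,x_n)$ with independent components. The *term* $x_j$ is real with law $\mu_j$. The *header* $h$ holds whatever is known for free, including private random numbers, and has a real score $s(h)$. The score of the document is

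$$Z=s(h)+x_1+\dots+x_n .$$

A *rule* sees $h$, reads distinct terms adaptively, and stops after $N$ reads with a decision $D=1$ (accept) or $D=0$ (reject). It is *ordered* if it always reads an initial segment of a fixed permutation. A rule with decision $D'$ *dominates* a rule with decision $D$ if

$$\mathbf E[u(Z)D']\ge \mathbf E[u(Z)D]\quad\text{for all bounded nondecreasing } u. \tag{2.1}$$

The choices $u=\pm1$ and $u(z)=1_{z>t}$ show that a dominating rule accepts equally often, and rejects documents above any threshold $t$ no more often.

### 2.2. Choosing a scale.

Let $\xi_j$ be the difference of two independent copies of $x_j$. Define

$$f_r(z)\equiv\min\{1,z^2/r^2\}\ \ (r>0),\qquad f_0(z)\equiv1_{z\ne0},\qquad v_j(r)\equiv\mathbf E[f_r(\xi_j)].$$

Esseen's inequality [5] states that there is an absolute constant $C_0$ such that, for every set $W$ of terms and $r>0$,

$$\sup_g\ \mathbf P\Big[g\le\sum_{j\in W}x_j\le g+r\Big]\le C_0\Big(\sum_{j\in W}v_j(r)\Big)^{-1/2}. \tag{2.2}$$

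Fix $\epsilon\equiv10^{-3}$ and $K\equiv\lceil4C_0^2/\epsilon^3\rceil$.

**LEMMA 2.1.** *For every integer $B\ge1$ there are $r\ge0$ and a set $W$ of at most $KB$ terms such that*

$$\sup_g\ \mathbf P\Big[\Big|g+\sum_{j\in W}\xi_j\Big|<r\Big]\le\epsilon,\qquad v_j(r)\le\frac\epsilon B\quad\text{for } j\notin W .$$

*Proof.* If $n\le KB$, take all terms and $r=0$. Otherwise let $v(r)$ be the $KB$th largest of the $v_j(r)$. This function is continuous on $[0,\infty)$ and tends to zero. Choose the smallest $r$ with $v(r)\le\epsilon/B$, and let $W$ index the $KB$ largest $v_j(r)$. This gives the second inequality.

The first inequality is trivial if $r=0$. If $r>0$, then $v(r)=\epsilon/B$, so $\sum_{j\in W}v_j(r)\ge K\epsilon$. Condition on the second copy in each $\xi_j$ and apply (2.2) to two intervals of length $r$. The probability is at most $2C_0/\sqrt{K\epsilon}\le\epsilon$. ∎

### 2.3. Exchanging decisions.

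If a rule usually stops within $B$ reads, then a common set of $O(B)$ terms can settle a constant fraction of the documents at no loss.

**LEMMA 2.2.** *Let $R$ be a rule that makes $N$ reads, and let $B\ge1$ be an integer. Let $\omega$ be an independent synthetic document. There are a set $U(\omega)$ of at most $(K+1)B$ terms and a rule $R'$, depending on $\omega$, that reads $U(\omega)$ and then $N'$ further terms. On average over $\omega$, the rule $R'$ dominates $R$, and*

$$\mathbf P[N'>0]\le\tfrac9{10}+\tfrac14\mathbf P[N>B], \tag{2.3}$$

$$\mathbf E[(N'-B)_+]\le\mathbf E[(N-B)_+]+2\epsilon B. \tag{2.4}$$

*Proof.* Take $W$ and $r$ from Lemma 2.1. Write $N(x)$, $D(x)$, and $Z(x)$ for the number of reads, the decision of $R$, and the score on a document $x$.

*A coupled pair.* From independent documents $x$ and $y^\circ$ we build a document $y$. It takes its header and its terms in $W$ from $y^\circ$. Let $G$ be the contribution of the headers and of $W$ to $Z(x)-Z(y)$.

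The other terms are *exposed* one at a time, by a step in the manner of Metropolis et al. [10]. Let $\Delta$ be the sum of $x_j-y_j$ over the terms exposed so far. When $j$ is exposed, set

$$y_j=\begin{cases}y_j^\circ&\text{if }|\Delta|+|x_j-y_j^\circ|\le r,\\ x_j&\text{otherwise.}\end{cases}$$

We call the second case a *clash*. At all times $|\Delta|\le r$. The exposure has three stages.

1. Run $R$ on $x$ for at most $B$ reads, exposing terms as it needs them.
2. Run $R$ on $y$ to the end, exposing terms as it needs them.
3. Expose the remaining terms in increasing order.

Each exposed index is determined by the past. Given the past, the law of $(x_j,y_j)$ without a clash is $\mu_j\otimes\mu_j$ restricted to a symmetric set, and with a clash it lies on the diagonal. Both parts are symmetric in $x_j$ and $y_j$.

This has two consequences. First, each $y_j$ has conditional law $\mu_j$, so $y$ has the law of a document. Second, the same joint law of $x$, $y$, and the clashes results from a *mirror construction*. There $y$ and $x^\circ$ are independent, $x$ takes its header and its terms in $W$ from $x^\circ$, and the three stages are unchanged. One sets $x_j=x_j^\circ$ if $|\Delta|+|x_j^\circ-y_j|\le r$, and $x_j=y_j$ otherwise.

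Let $\mathcal E$ be the event that stage 1 has no clash, $N(x)\le B$, and

$$\text{either}\quad D(x)=0,\ G\ge r\qquad\text{or}\quad D(x)=1,\ G\le-r .$$

Since $|Z(x)-Z(y)-G|\le r$, the first alternative implies $Z(x)\ge Z(y)$, and the second implies $Z(x)\le Z(y)$.

*The new rule.* Let $U(\omega)$ consist of $W$ and the first $\min\{B,N(\omega)\}$ terms that $R$ reads on $\omega$. The rule $R'$ reads $U(\omega)$ and tosses a fair coin.

- On heads, the real document is $x$, and $y^\circ=\omega$. Perform stage 1. If $\mathcal E$ occurs, perform stage 2 and return $D(y)$. Otherwise finish $R$ on $x$ and return $D(x)$.
- On tails, the real document is $y$, and $x^\circ=\omega$ in the mirror construction. Perform stage 1 up to the first clash. Until then $x$ agrees with $\omega$, so only terms in $U(\omega)$ are needed. If $\mathcal E$ occurs, return $D(x)$. Otherwise run $R$ on $y$ and return $D(y)$.

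Thus the two documents exchange their decisions on $\mathcal E$. For bounded nondecreasing $u$,

$$\mathbf E[u(Z)D']-\mathbf E[u(Z)D]=\tfrac12\mathbf E\Big[1_{\mathcal E}\big(u(Z(x))-u(Z(y))\big)\big(D(y)-D(x)\big)\Big]\ge0,$$

because the product is nonnegative in both alternatives of $\mathcal E$. This proves domination.

*Clashes are rare.* Let $\mathcal F$ be the event of a clash among the first $2B$ exposures. Let $M$ be the sum of $x_j-y_j^\circ$ over these exposures, up to and including the first clash.

Given the past and $|x_j-y_j^\circ|$, it is determined whether a clash occurs, and the sign of $x_j-y_j^\circ$ is fair. A first clash therefore gives $|M|>r$ with conditional probability at least $1/2$, so $\mathbf P[\mathcal F]\le2\mathbf E[f_r(M)]$. Moreover,

$$\tfrac12\big(f_r(a+z)+f_r(a-z)\big)\le f_r(a)+f_r(z).$$

Hence each exposure raises the expected value of $f_r$ by at most $\epsilon/B$. It follows that $\mathbf P[\mathcal F]\le4\epsilon$.

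*Proof of (2.3).* Let $\mathcal A_d$ be the set of documents with $N\le B$ and $D=d$, and let $g_d$ be its probability. Put $\alpha\equiv\mathbf P[N>B]=1-g_0-g_1$. Interchanging $x$ and $y^\circ$ changes the sign of $G$, so

$$\mathbf P[x\in\mathcal A_0,\ G\ge0]\ge\mathbf P[x,y^\circ\in\mathcal A_0,\ G\ge0]\ge g_0^2/2 .$$

Likewise $\mathbf P[x\in\mathcal A_1,\ G\le0]\ge g_1^2/2$. Lemma 2.1 gives $\mathbf P[|G|<r]\le\epsilon$. Therefore

$$\mathbf P[\mathcal E]\ge\tfrac12(g_0^2+g_1^2)-5\epsilon\ge\tfrac14-\tfrac\alpha2-5\epsilon .$$

On tails, $\mathcal E$ implies $N'=0$. Thus $\mathbf P[N'=0]\ge\frac1{10}-\frac\alpha4$.

*Proof of (2.4).* On tails, $N'\le N(y)1_{\mathcal E^c}$. On heads and $\mathcal E^c$, we have $N'\le N(x)$. On heads and $\mathcal E$, we have $N'\le B+N(y)$.

If in this last case $\mathcal F$ does not occur, then the first $\min\{B,N(y)\}$ reads of $R$ on $y$ are its reads on $\omega$. They lie in $U(\omega)$, so $N'\le B+(N(y)-B)_+$. On heads and $\mathcal E$ we therefore always have

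$$(N'-B)_+\le(N(y)-B)_++B1_{\mathcal F}.$$

Adding the three cases gives

$$\mathbf E[(N'-B)_+]\le\tfrac12\mathbf E[(N(x)-B)_+]+\tfrac12\mathbf E[(N(y)-B)_+]+\tfrac B2\mathbf P[\mathcal F],$$

which implies (2.4). ∎

### 2.4. Comparison with ordered rules.

We apply the exchange repeatedly, with slowly growing values of $B$.

**THEOREM 2.3.** *Every rule that makes $N$ reads is dominated by a random ordered rule, chosen independently of the document, that makes at most $2800(K+1)\mathbf E[N]$ reads on average.*

*Proof.* Let $B_0\equiv100$ and $B_t\equiv\lceil1.04B_{t-1}\rceil$, so that $1.04\le B_t/B_{t-1}\le1.05$. We modify the rule in phases $t=1,2,\dots$.

Before phase $t$, synthetic documents $\omega_1,\dots,\omega_{t-1}$ have determined disjoint sets $U_1,\dots,U_{t-1}$. The current rule reads these sets in turn unless it stops earlier, and then makes $N_t$ further reads. Initially $N_1=N$.

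Fix $\omega_1,\dots,\omega_{t-1}$. Regard the old header, the coins, and the terms in $U_1,\dots,U_{t-1}$ as a new header, whose score is the partial sum. The event $N_t>0$ depends only on this header. Conditioning on it leaves the other terms independent with their original laws.

Apply Lemma 2.2 with $B=B_t$ to this conditional document and the remainder of the rule. This defines $\omega_t$, $U_t$, and $N_{t+1}$. Where $N_t=0$, change nothing.

Each phase preserves domination. Once $KB_t\ge n$, the set $U_t$ contains all remaining terms, and the process ends. Given the $\omega_t$, the final rule is ordered.

Put $\beta_t\equiv\mathbf P[N_t>0]$ and $\alpha_t\equiv\mathbf P[N_t>B_t]$, and let

$$S_\beta\equiv\sum_tB_t\beta_t,\qquad S_\alpha\equiv\sum_tB_t\alpha_t .$$

The final rule makes at most $(K+1)S_\beta$ reads on average. By (2.3), $\beta_{t+1}\le0.9\beta_t+\alpha_t/4$. Since $B_1\beta_1\le104\,\mathbf E[N]$, we get $S_\beta\le104\,\mathbf E[N]+1.05(0.9S_\beta+S_\alpha/4)$, and hence

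$$S_\beta\le1900\,\mathbf E[N]+5S_\alpha. \tag{2.5}$$

Now let $\Phi_t\equiv\mathbf E[(N_t-B_{t-1})_+]$. By (2.4) and $B_t-B_{t-1}\ge B_t/26$,

$$\Phi_{t+1}\le\mathbf E[(N_t-B_t)_+]+2\epsilon B_t\beta_t\le\Phi_t-\frac{B_t\alpha_t}{26}+2\epsilon B_t\beta_t .$$

Summing gives $S_\alpha\le26\,\mathbf E[N]+52\epsilon S_\beta$. With (2.5) this yields $S_\beta\le2030\,\mathbf E[N]+0.26S_\beta$, so $S_\beta\le2800\,\mathbf E[N]$. ∎

For a given threshold the order need not be random. From now on, $C\equiv11200(K+1)$.

**COROLLARY 2.4.** *For every rule and every real $t$ there is an ordered rule with*

$$\mathbf E[N']\le C\,\mathbf E[N],\qquad\mathbf P[D'=1]=\mathbf P[D=1],\qquad\mathbf P[D'=0,\,Z>t]\le\mathbf P[D=0,\,Z>t].$$

*Proof.* For the random rule of Theorem 2.3, the three left-hand sides form the mean of a random point in $\mathbb R^3$. By Carathéodory's theorem, a mixture of four ordered rules has the same mean. Interleave their four orders, delete repetitions, and choose among the four rules with a private random number. This multiplies the number of reads by at most four. ∎

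Some constant is unavoidable. Already for error-free rules on bits, a fixed order can lose a factor arbitrarily close to $3/2$ [11].

## 3. Application to query matching.

We state the model in section 3.1 and treat the three rankings in sections 3.2–3.4.

### 3.1. Assumptions.

*Documents.* The entries of $A$ are independent, and its rows are identically distributed. The query $b$ is fixed. Put $x_{ij}\equiv A_{ij}b_j$ and

$$Z_i\equiv x_{i0}+x_{i1}+\dots+x_{in}.$$

The offsets $x_{i0}$ are independent of each other and of $A$, identically distributed, and known for free. They may be zero. We assume that $p(t)\equiv\mathbf P[Z_i>t]$ is continuous. If the entries take finitely many values, a tiny uniform offset ensures this and only breaks ties.

*Online/offline computations.* An algorithm knows $b$ and the distributions, and learns about $A$ only by reading entries. Its *cost* is the expected number of entries read. Other computation is not counted.

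*Accuracy.* Let $1\le k\le l<m$. A *miss* is one of the best $k$ documents that is not returned. For $T,\delta>0$, a *$(T,\delta)$-algorithm* is any adaptive randomized algorithm that returns $l$ documents, has cost at most $T$, and has at most $\delta$ expected misses. The expected number of misses lies between the failure probability and $k$ times the failure probability.

**LEMMA 3.1.** *A $(T,\delta)$-algorithm yields a rule for one row, whose header contains a threshold $\tau$, such that*

$$m\mathbf E[N]\le T,\qquad m\mathbf P[D=1]=l,\qquad m\mathbf P[D=0,\,Z>\tau]\le\delta .$$

*Here $\tau$ is independent of the row and is distributed as the $k$th largest of $m-1$ independent scores.*

*Proof.* Insert the row at a uniformly random position among $m-1$ synthetic rows, which belong to the header. Let $\tau$ be the $k$th largest synthetic score. Run the algorithm, and accept if it returns the row. The row is among the best $k$ exactly when $Z>\tau$. ∎

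### 3.2. Top-$k$-out-of-$l$ buckets.

For large $k$, the documents can be processed separately.

**THEOREM 3.2.** *Under the assumptions of section 3.1, if a $(T,\delta)$-algorithm exists, then so does an ordered $(CT,\ \delta+\frac32\sqrt k)$-algorithm.*

*Proof.* Choose $t$ with $p(t)=k/m$, and let $M$ be the number of scores above $t$. At most $(M-k)_+$ of these documents lie outside the best $k$. The rule of Lemma 3.1 therefore satisfies

$$m\mathbf P[D=0,\,Z>t]\le\delta+\mathbf E[(M-k)_+].$$

Apply Corollary 2.4, and run the ordered rule on every row, with independent synthetic rows and random numbers. At most $(k-M)_+$ of the best $k$ documents lie below $t$. So the expected number of them that are rejected is at most $\delta+\mathbf E|M-k|\le\delta+\sqrt k$.

The number $L$ of accepted documents is binomial with mean $l$. If $L<l$, add arbitrary documents. If $L>l$, keep a uniformly random subset of size $l$. The expected number of additional misses is at most $k\,\mathbf E[(L-l)_+]/l\le k/(2\sqrt l)\le\sqrt k/2$. ∎

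Thus the expected fraction of the best $k$ documents that is retrieved drops by at most $3/(2\sqrt k)$.

### 3.3. Top-$k$ lists.

The loss in accuracy becomes an arbitrarily small relative one if we allow for $ln$ reads, the cost of scoring one bucket exactly.

Number the terms in the order in which they are read, and write $s_j\equiv x_0+\dots+x_j$ for the partial sums of a row. Algorithm 1 is a best-first search of the kind used by Chang and Hwang [2]. Its margins $\theta_j$ come from an optimal stopping problem, like the reservation values of Weitzman [13].

**ALGORITHM 1.** Ordered List Ranking

**Input:** order of the terms, margins $\theta_0,\dots,\theta_n$, floor $t_0$

**Output:** at most $k$ documents, sorted by exact score

1. Give a row of which $j$ terms have been read the index $y_j\equiv\min_{a\le j}(s_a+\theta_a)$.
2. Take an unselected row with the largest index. If the index is below $t_0$, go to step 4.
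3. If the row has been read completely, select it. Otherwise read its next term. Return to step 1 unless $k$ rows are selected.
4. Return the selected rows, sorted by score.

**THEOREM 3.3.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Under the assumptions of section 3.1, if a $(T,\delta)$-algorithm exists, then Algorithm 1 with suitable inputs has cost at most $C_\eta(T+ln)$ and at most $(1+\eta)\delta$ expected misses. In particular, it returns the exact top-$k$ list with probability at least $1-(1+\eta)\delta$.*

*Proof.* Since $\eta$ is arbitrary, it suffices to prove the bound $(1+\eta)^2\delta$.

*The margins.* Apply Corollary 2.4 to the rule of Lemma 3.1, with header score $x_0-\tau$ and $t=0$. This fixes the order. Make the resulting rule read all terms before it accepts. Then $m\mathbf E[N]\le T_1\equiv CT+ln$.

Put $\lambda\equiv T_1/(\eta\delta)$. Among rules in this order that accept only after $n$ reads, minimize $\mathbf E[N]+\lambda\mathbf P[D=0,\,Z>\tau]$. In state $w=s_j-\tau$, the optimal saving over immediate rejection is

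$$\Gamma_n(w)=\lambda1_{w>0},\qquad\Gamma_j(w)=\max\{0,\ \mathbf E[\Gamma_{j+1}(w+x_{j+1})]-1\}.$$

These functions are nondecreasing and left continuous. Hence $\Gamma_j(w)>0$ exactly when $w+\theta_j>0$, for some $\theta_j\in[-\infty,\infty)$ with $\theta_n=0$. An optimal rule continues while $y_j>\tau$, and accepts if $Y\equiv y_n>\tau$. Note that $Y\le Z$. Comparing its objective with that of the previous rule gives

$$m\sum_{j<n}\mathbf P[y_j>\tau]\le(1+1/\eta)T_1,\qquad \delta_1\equiv m\mathbf P[Y\le\tau<Z]\le(1+\eta)\delta. \tag{3.1}$$

*The floor.* Let $H(u)$ be the probability of at most $k-1$ successes in $m-1$ independent trials with success probability $u$. Then $H(u)=\mathbf P[p(\tau)>u]$. The density of $p(\tau)$ is proportional to $u^{k-1}(1-u)^{m-k-1}$. It is log-concave, and therefore so is $H$.

For a given row, let $\tau$ and $\sigma$ be the $k$th largest values of $Z$ and of $Y$ among the other rows. Then

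$$\mathbf P[\tau\le t]=H(p(t)),\qquad\mathbf P[\sigma\le t]=H(\mathbf P[Y>t]).$$

Choose $\Lambda>1$, depending only on $\eta$, so that $1+L\le\eta(e^L-1-L)$ whenever $e^L\ge\Lambda$. Define

$$t_0\equiv\sup\{t:\ \mathbf P[\sigma\le t]>\Lambda\,\mathbf P[\tau\le t]\}\in[-\infty,\infty).$$

By right continuity, $\mathbf P[\sigma\le t]\le\Lambda\mathbf P[\tau\le t]$ for all $t\ge t_0$.

*Cost.* When term $j+1$ of a row is read, at most $k-1$ rows are selected, and every other unselected row has $Y\le y_j$. Hence $y_j\ge\sigma$ and $y_j\ge t_0$. Since $\sigma$ is independent of the row and $\tau$ has no atoms, this event has probability at most $\Lambda\mathbf P[y_j>\tau]$. By (3.1), the cost is at most $\Lambda(1+1/\eta)T_1$.

*Misses.* A row with $Y>\tau$ and $Y\ge t_0$ is selected. Otherwise $k$ other rows would be selected with scores above $\tau$, which is impossible. So the expected number of misses is at most $\delta_1+\delta_2$, where

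$$\delta_2\equiv m\mathbf P[\tau<t_0,\ Z>\tau,\ Y<t_0].$$

We may assume $\mathbf P[\tau<t_0]>0$, since otherwise $\delta_2=0$. Put $u_0\equiv\mathbf P[Y\ge t_0]$ and $u_1\equiv p(t_0)$. Approaching $t_0$ from below within the set that defines it gives $H(u_0)\ge\Lambda H(u_1)>0$. Define $L$ and $\kappa$ by

$$e^L=H(u_0)/H(u_1),\qquad\kappa=L/(u_1-u_0).$$

By log-concavity, $H(u)$ is at least $H(u_1)e^{\kappa(u_1-u)}$ on $[u_0,u_1]$, and at most this value on $[u_1,1]$. Consequently,

$$\frac{\delta_2}m=\mathbf E\big[(p(\tau)-u_0)1_{p(\tau)>u_1}\big]=(u_1-u_0)H(u_1)+\int_{u_1}^1H(u)\,du\le\frac{H(u_1)}\kappa(L+1).$$

For $t\ge t_0$ we have $\mathbf P[Y\le t<Z]\ge(p(t)-u_0)_+$. Therefore

$$\frac{\delta_1}m\ge\mathbf E\big[(p(\tau)-u_0)_+1_{p(\tau)<u_1}\big]=\int_{u_0}^{u_1}\big(H(u)-H(u_1)\big)\,du\ge\frac{H(u_1)}\kappa(e^L-1-L).$$

Hence $\delta_2\le\eta\delta_1$, and $\delta_1+\delta_2\le(1+\eta)^2\delta$. ∎

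### 3.4. Top-$k$ buckets.

When $n$ is large, reading even $k$ complete documents may be too expensive. For $l=k$ this can be avoided. Algorithm 2 keeps a shrinking interval for every row, and chooses rows as in the LUCB algorithm of Kalyanakrishnan et al. [8].

**ALGORITHM 2.** Ordered Bucket Ranking

**Input:** order of the terms, a rule for the intervals, a cap on the number of reads

**Output:** $k$ documents

1. Let $S$ consist of $k$ rows whose intervals have the largest midpoints.
2. Let $i_1\in S$ have the smallest left endpoint, and let $i_2\notin S$ have the largest right endpoint.
3. If that left endpoint is at least that right endpoint, return $S$.
4. Read the next term, if any, of rows $i_1$ and $i_2$, and go to step 1. If this would exceed the cap, return $S$ instead.

**THEOREM 3.4.** *Under the assumptions of section 3.1, if a $(T,\delta)$-algorithm with $l=k$ exists, then Algorithm 2 with suitable inputs has cost at most $84CT$ and returns the top-$k$ bucket with probability at least $1-7\delta$.*

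*Proof.* *The intervals.* Apply Corollary 2.4 to the rule of Lemma 3.1, again with header score $x_0-\tau$ and $t=0$. The ordered rule accepts with probability $k/m=\mathbf P[Z>\tau]$, so its two kinds of error are equally likely. Its error probability is thus at most $2\delta/m$.

With $\lambda\equiv CT/\delta$, minimize $\mathbf E[N]+\lambda\mathbf P[D\ne1_{Z>\tau}]$ over all rules in this order. A minimizer satisfies

$$m\mathbf E[N]\le3CT,\qquad m\mathbf P[D\ne1_{Z>\tau}]\le3\delta. \tag{3.2}$$

In state $w=s_j-\tau$, the optimal saving over immediate rejection is now

$$\Gamma_j(w)=\max\big\{0,\ \lambda\big(2\mathbf P[w+x_{j+1}+\dots+x_n>0]-1\big),\ \mathbf E[\Gamma_{j+1}(w+x_{j+1})]-1\big\},$$

where the last entry is absent for $j=n$. This is nondecreasing in $w$. Symmetrically, the saving over immediate acceptance is nonincreasing.

Hence there are intervals $J_j=[s_j+\theta_j^-,\,s_j+\theta_j^+]$, with $J_n=\{Z\}$, that describe a minimizer. It stops at the first $j$ with $\tau\notin J_j$, and accepts if $J_j$ lies above $\tau$. Endpoints do not matter, because $\tau$ has no atoms. Write $N_i(t)$ for its number of reads on row $i$ with threshold $t$.

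Let $I_0\equiv J_0$, and let $I_j$ be the image of $J_j$ under the nearest-point map onto $I_{j-1}$. Algorithm 2 uses these nested intervals. If $t$ is not an endpoint of any $J_j$, then $t\in I_j$ for $j<N_i(t)$. From then on, $I_j$ lies strictly above $t$ if the rule accepts, and strictly below $t$ if it rejects.

*A separating threshold.* The numbers $p(Z_i)$ are independent and uniform on $[0,1]$. Let $V$ be the average of their $k$th and $(k+1)$st smallest values. Put $\tau^*\equiv p^{-1}(V)$, where $p^{-1}$ is the generalized inverse. Exactly the best $k$ scores exceed $\tau^*$.

Fix a row $i$. Let $W_1<\dots<W_{m-1}$ be the other uniform numbers, and set $W_0\equiv0$ and $W_m\equiv1$. Then $V=(W_k+a)/2$, where $a$ is the point of $[W_{k-1},W_{k+1}]$ nearest to $p(Z_i)$. Given row $i$ and all $W_j$ with $j\ne k$, the variable $W_k$ is uniform on this interval, and $V$ is uniform on a subinterval of half the length.

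Since $p^{-1}(W_k)$ has the law of $\tau$, the joint law of row $i$ and $\tau^*$ is at most twice the joint law of row $i$ and $\tau$. In particular, $\tau^*$ is almost surely not an endpoint.

Let $\mathcal G$ be the event that the rule with threshold $\tau^*$ decides all rows correctly, and let $M\equiv2\sum_iN_i(\tau^*)$. By (3.2),

$$\mathbf P[\mathcal G^c]\le6\delta,\qquad\mathbf E[M]\le12CT. \tag{3.3}$$

*The run on $\mathcal G$, without the cap.* Call a row *open* if its interval contains $\tau^*$. Every other interval lies on the correct side of $\tau^*$.

Suppose that neither $i_1$ nor $i_2$ is open. By the order of the midpoints, $i_1$ lies above $\tau^*$ or $i_2$ lies below it. In the first case all of $S$ lies above, so $S$ is the true bucket and $i_2$ lies below. The second case is symmetric. In both cases the algorithm stops. Thus every execution of step 4 reads a term of an open row, and at most $M$ entries are read in total.

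If $S$ is not the true bucket, then some row in $S$ has its final point $I_n$ below $\tau^*$, and some row outside $S$ has it above. The intervals are nested, so step 3 does not stop. Hence the output is correct.

Finally, set the cap to $12CT/\delta$. By (3.3) and Markov's inequality, the failure probability is at most $6\delta+\delta$. The cost is at most $12CT+6\delta\cdot12CT/\delta=84CT$. ∎

## 4. Comparison with sampling.

Section 4.1 bounds the possible savings explicitly when all terms are alike. Section 4.2 shows that in general they can be of order $n$, and that independence is needed. All offsets are zero in this section.

### 4.1. Identically distributed terms.

In this case the probabilities (1.1) are uniform, and no algorithm saves more than a logarithmic factor over reading all of $A$.

**THEOREM 4.1.** *In addition to the assumptions of section 3.1, let all $x_{ij}$ with $j\ge1$ have the same law, and let $l\le m/64$. Then every $(T,k/2)$-algorithm satisfies*

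$$T\ge\frac{mn}{64\,\lceil8\log(m/k)\rceil}.$$

*Proof.* Let $d\equiv\lceil8\log(m/k)\rceil$ and $c\equiv\lfloor n/d\rfloor$. By symmetry, the rule of Lemma 3.1 may be assumed to read $x_1,x_2,\dots$ in turn. Let $\mathcal A$ be the event that it does not reject within $c$ reads. Then $\mathbf P[\mathcal A]\le Td/(mn)+l/m$.

Let $Q$ be the law of the document given $Z>\tau$. Then $Q[\mathcal A]\ge Q[D=1]\ge1/2$, and the relative entropy of $Q$ with respect to $\mathbf P$ is $\log(m/k)$.

Let $P'$ draw the header as under $Q$, and draw the terms independently as under $\mathbf P$. By the chain rule, the relative entropy of $Q$ with respect to $P'$ is at most $\log(m/k)$. Given the header, it is superadditive over $d$ disjoint blocks of $c$ terms, and these blocks have equal laws. For the header and the first block it is therefore at most $1/8$. Pinsker's inequality gives $P'[\mathcal A]\ge Q[\mathcal A]-1/4\ge1/4$.

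The density of $P'$ with respect to $\mathbf P$ is $mp(\tau)/k$, whose second moment is at most $(k+1)/k\le2$. By the Cauchy–Schwarz inequality, $\mathbf P[\mathcal A]\ge1/32$. Hence $Td/(mn)\ge1/64$. ∎

### 4.2. Examples.

In the examples $k=1$, $l$ is fixed, and $b$ is the vector of ones.

*First example: a common sample size.* Let $n=dc+1$. The first term equals $n$ with probability $1/n$ and is zero otherwise. The other terms are uniform on $[0,1]$. Call a row *marked* if its first term is nonzero, and let $M$ count these rows.

Reading the first column and then the marked rows costs less than $2m$, and finds the best document whenever $M\ge1$. In contrast, an algorithm that reads at most $c$ entries per row succeeds with probability at most $1/d+o(1)$ as $m\to\infty$.

To see this, give it the first column for free, and split the other terms into $d$ blocks of size $c$. By symmetry it may be assumed to read only the first block. Run it separately on each block, with independent random numbers and independent random permutations of the rows.

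Given the first column, the $d$ buckets are independent, and each contains a given marked row with probability at most $l/M$. Two buckets thus share a marked row with probability at most $l^2/M$. All buckets are equally likely to contain the best document. For $M\ge1$, this probability is therefore at most $\frac1d\big(1+\binom d2l^2/M\big)$, and $M\to\infty$ in probability.

Taking $d=2$ shows that the algorithm of [4] needs a sample size of order $n$ to succeed with probability $3/4$, whatever its probabilities.

*Second example: second moments.* Let the first term be uniform on $[n,n^2]$ with probability $n^{-5}$, and zero otherwise. Let the other terms be uniform on $[0,1]$, and let $m=n^5\lceil\sqrt n\rceil$. About $\sqrt n$ first terms are nonzero. As $n\to\infty$, the two largest differ by more than $n$ with probability $1-o(1)$. Then $m$ reads identify the best document.

However, the first term has second moment at most $1/n$, so sorting by (1.1) puts it last. An algorithm with that order pays $n$ reads for each first term it sees. By Markov's inequality, it sees more than $m/2$ of them with probability at most $2T/(mn)$.

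List the first terms in the order seen, followed by the unseen ones in the bucket and then the rest. The listed values are independent and identically distributed, so the position of the largest is uniform if ties are broken at random. The success probability is thus at most

$$\frac12+\frac lm+\frac{2T}{mn}+o(1).$$

*Third example: dependent terms.* In each row choose $J$ uniformly from $\{2,\dots,n\}$ and $V$ uniformly from $[0,1]$, where $n\ge4$. Set $x_1=J/n$ and $x_J=1+V-J/n$, and let the other terms be zero. An adaptive algorithm finds all scores with $2m$ reads.

Now fix any order, and reveal every $J$ for free. In each row, term $J$ lies beyond position $n/2$ with probability at least $1/3$. With probability $1-o(1)$ as $m\to\infty$, seeing more than $5m/6$ values of $V$ then takes more than $mn/24$ reads. As in the second example, the success probability is at most $5/6+l/m+24T/(mn)+o(1)$. Hence Theorems 3.3 and 3.4 fail without independence.

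## 5. Conclusions.

For independent entries with known distributions, the ranking method of [4] can be improved by a factor of order $n$ in the number of entries read. Up to constants and the losses stated in section 3, every possible improvement is already available from one good order of the terms and a rule for when to stop reading each document. When all terms are alike and $l\le m/64$, retrieving half of the best $k$ documents on average takes $\Omega(mn/\log(m/k))$ reads.

Several questions remain. Our constant $C$ is far too large to guide practice, and we made no effort to reduce it. Our order is built by simulating a given algorithm, and we do not know how to compute a nearly optimal order quickly from the distributions alone. We also do not know whether the term $ln$ in Theorem 3.3 and the term $\frac32\sqrt k$ in Theorem 3.2 can be removed.

## REFERENCES

[1] G. Blanc, J. Lange, and L.-Y. Tan, *Query strategies for priced information, revisited*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2021.

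[2] K. C.-C. Chang and S.-w. Hwang, *Minimal probing: Supporting expensive predicates for top-k queries*, in Proceedings of the ACM SIGMOD Conference, 2002.

[3] P. Drineas, R. Kannan, and M. W. Mahoney, *Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication*, SIAM J. Comput., 36 (2006), pp. 132–157.

[4] S. Eriksson-Bique, M. Solbrig, M. Stefanelli, S. Warkentin, R. Abbey, and I. C. F. Ipsen, *Importance sampling for a Monte Carlo matrix multiplication algorithm, with application to information retrieval*, SIAM J. Sci. Comput., 33 (2011), pp. 1689–1706.

[5] C. G. Esseen, *On the concentration function of a sum of independent random variables*, Z. Wahrscheinlichkeitstheorie verw. Geb., 9 (1968), pp. 290–308.

[6] R. Ghuge, A. Gupta, and V. Nagarajan, *Non-adaptive stochastic score classification and explainable halfspace evaluation*, arXiv:2111.05687, 2021.

[7] H. Jiang, J. Li, D. Liu, and S. Singla, *Algorithms and adaptivity gaps for stochastic k-TSP*, in Proceedings of Innovations in Theoretical Computer Science, 2020.

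[8] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone, *PAC subset selection in stochastic multi-armed bandits*, in Proceedings of the International Conference on Machine Learning, 2012.

[9] D. LeJeune, R. G. Baraniuk, and R. Heckel, *Adaptive estimation for approximate k-nearest-neighbor computations*, in Proceedings of AISTATS, PMLR 89, 2019; arXiv:1902.09465.

[10] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller, *Equation of state calculations by fast computing machines*, J. Chem. Phys., 21 (1953), pp. 1087–1092.

[11] B. M. Plank and K. Schewior, *Simple algorithms for stochastic score classification with small approximation ratios*, arXiv:2211.14082, 2022.

[12] M. Theobald, G. Weikum, and R. Schenkel, *Top-k query evaluation with probabilistic guarantees*, in Proceedings of the 30th VLDB Conference, 2004.

[13] M. L. Weitzman, *Optimal search for the best alternative*, Econometrica, 47 (1979), pp. 641–654.
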